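\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\declaretheorem[name=Corollary,numberwithin=section]{corollary}
\declaretheorem[name=Lemma,numberwithin=section]{lemma}
\declaretheorem[name=Definition,numberwithin=section,style=definition]{definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\rnn}{\mathcal{R}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fw}{\boldsymbol{\alpha}}
\newcommand{\Sbar}{\overline{\Sigma}}
\newcommand{\eos}{\textnormal{\textsc{eos}}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
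\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\tvd}{TVD}

\title{A Short Proof That Recurrent Neural Language Models\\ Approximate Regular Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which distributions over strings can a recurrent neural language model (LM) represent?
\citet{svete2024} showed that ReLU Elman networks with suitable output functions simulate all regular LMs exactly.
Their main theorem says that the usual output, a multi-layer perceptron followed by a softmax, approximates every regular LM in total variation distance.
Its proof uses a perturbed automaton, Lipschitz estimates, and a universal approximation theorem.
We give a short proof that needs none of these: we interpolate the logarithm linearly and check convergence one string at a time.
The recurrent network keeps its size and its linearly bounded precision.
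The argument also shows that a single recurrent neuron suffices to approximate any LM, regular or not.
\end{abstract}

\section{Introduction}\label{sec:intro}

A language model (LM) assigns probabilities to strings, so a neural architecture for language modeling is naturally measured against families of distributions.
A basic such family is that of the regular LMs, which are induced by probabilistic finite-state automata (PFSAs).
\citet{svete2023} simulated deterministic PFSAs by recurrent neural networks (RNNs) of the type introduced by \citet{elman1990}.
\citet{svete2024} then treated all PFSAs.
They first obtain exact simulations with non-standard output functions.
These lead to their main result, Theorem~4.2: a ReLU Elman RNN, followed by a multi-layer perceptron (MLP) and a softmax, comes arbitrarily close to any regular LM in total variation distance.

The obstacle is that the softmax needs logarithms of probabilities, and an MLP cannot approximate the logarithm uniformly near zero.
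\citet{svete2024} therefore perturb the automaton until it has full support, and bound the effect of the perturbation.
They then restrict to a compact set, apply the theorem of \citet{pinkus1999}, and carry the resulting error through a product of softmaxes.
We know of no later simplification of this argument.

We observe that uniform approximation is unnecessary.
The probability of a fixed string is a \emph{finite} product, so it converges as soon as its factors do.
For probability distributions on a countable set, pointwise convergence already implies convergence in total variation \citep{scheffe1947}.
We can thus leave the automaton as it is, and let the MLP be the piecewise linear interpolant of a logarithm.

Concretely, we \textit{(1)} prove the main theorem in this way, with the original RNN and an explicit MLP; \textit{(2)} recover the four other results of \citet[\S\S3--4]{svete2024}, under the same numbers; and \textit{(3)} extend the approximation to all LMs.
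The RNN construction is theirs, and we verify it from scratch.
No proof below relies on a cited result.
Figure~\ref{fig:roadmap} shows the steps of the main proof.

\begin{figure}[t]
\centering\small
\fbox{\parbox[c][1.9cm][c]{0.26\textwidth}{\centering \textbf{Theorem~\ref{thm:construction}}\\ The RNN computes unnormalized next-symbol probabilities $\x$.}}
$\;\to\;$
\fbox{\parbox[c][1.9cm][c]{0.26\textwidth}{\centering \textbf{Eq.~\eqref{eq:sandwich}}\\ One ReLU layer gives logits $\z_n$ with $\exp\z_n\to\x$.}}
$\;\to\;$
\fbox{\parbox[c][1.9cm][c]{0.26\textwidth}{\centering \textbf{Lemma~\ref{lem:limit}}\\ The resulting LMs converge in total variation.}}
\caption{The three steps that prove Theorem~\ref{thm:main}.}
\label{fig:roadmap}
\end{figure}

\section{Preliminaries}\label{sec:prelim}

We work in the setting of \citet{svete2024}.
Scalar functions act on vectors entrywise, $\one$ is the all-ones vector, and $\ind{\cdot}$ is an indicator.

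\subsection{Language Modeling}

Fix an alphabet $\Sigma$, write $\varepsilon$ for the empty string, and let $\Sbar=\Sigma\cup\{\eos\}$, where $\eos\notin\Sigma$.
A \textbf{language model} is a probability distribution $p$ on $\Sigma^*$.
Two LMs are \textbf{weakly equivalent} if they agree on every string.
For $\y=y_1\cdots y_T$, we put $\y_{<t}=y_1\cdots y_{t-1}$ and $y_{T+1}=\eos$.
A family of distributions $p(\cdot\mid\y)$ on $\Sbar$ defines an \textbf{autoregressive model}
\begin{equation}\label{eq:auto}
p(\y)=\prod_{t=1}^{T+1}p(y_t\mid\y_{<t}).
\end{equation}
The model is \textbf{tight} if these values sum to $1$ over $\Sigma^*$, that is, if it is an LM.

\begin{definition}\label{def:prefix}
A \textbf{prefix function} for $p\colon\Sigma^*\to\R_{\ge0}$ is a map $\pi\colon\Sigma^*\to\R_{\ge0}$ with
\begin{equation}\label{eq:prefix}
\pi(\varepsilon)=1,\qquad \pi(\y)=p(\y)+\sum_{a\in\Sigma}\pi(\y a).
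\end{equation}
Its \textbf{continuation vectors} $\x(\y)\in\R^{\Sbar}$ have entries $\x(\y)_a=\pi(\y a)$ for $a\in\Sigma$ and $\x(\y)_{\eos}=p(\y)$.
\end{definition}

Every LM has a prefix function, namely $\pi(\y)=\sum_{\y'\in\Sigma^*}p(\y\y')$.
By Eq.~\eqref{eq:prefix}, we have $\|\x(\y)\|_1=\pi(\y)$ and $1\ge\pi(\y_{<t})\ge\pi(\y)\ge p(\y)$.
In particular, the entries of $\x(\y)$ lie in $[0,1]$.
Whenever $p(\y)>0$, the following product has positive denominators and telescopes:
\begin{equation}\label{eq:telescope}
\prod_{t=1}^{T+1}\frac{\x(\y_{<t})_{y_t}}{\|\x(\y_{<t})\|_1}
=\frac{\pi(y_1)}{\pi(\varepsilon)}\,\frac{\pi(y_1y_2)}{\pi(y_1)}\cdots\frac{p(\y)}{\pi(\y)}
=p(\y).
\end{equation}

\subsection{Regular Language Models}

\begin{definition}
A \textbf{probabilistic finite-state automaton} $\A$ consists of a finite state set $Q$, transition matrices $\T^{(a)}\in\Q_{\ge0}^{Q\times Q}$ for $a\in\Sigma$, and initial and final weights $\boldsymbol\lambda,\boldsymbol\rho\in\Q_{\ge0}^Q$, such that
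\begin{equation}\label{eq:pfsa}
\boldsymbol\lambda^\top\one=1,\qquad \one=\boldsymbol\rho+\sum_{a\in\Sigma}\T^{(a)}\one.
\end{equation}
Its \textbf{forward vectors} and string probabilities are
\[
\fw(\y)^\top=\boldsymbol\lambda^\top\T^{(y_1)}\cdots\T^{(y_T)},\qquad p_\A(\y)=\fw(\y)^\top\boldsymbol\rho.
\]
An LM of the form $p_\A$ is called \textbf{regular}.
\end{definition}

The entry $\fw(\y)_q$ is the state--string probability $p_\A(q,\y)$ of \citet{svete2024}.
We do not assume that $\A$ is deterministic or trim.

\paragraph{The prefix function of a PFSA.}
Multiplying the second identity in Eq.~\eqref{eq:pfsa} on the left by $\fw(\y)^\top$ shows that $\pi(\y)=\fw(\y)^\top\one$ is a prefix function for $p_\A$.
We always use this one for a PFSA.
Since $\pi\le1$, the entries of $\fw(\y)$ lie in $[0,1]$.

\subsection{Recurrent Neural Language Models}

\begin{definition}
Let $\ReLU(s)=\max(0,s)$.
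A ReLU-activated \textbf{Elman RNN} $\rnn$ of size $D$ assigns to each string a hidden state in $\Q^D$ by
\[
\h(\varepsilon)=\boldsymbol\eta,\qquad \h(\y a)=\ReLU\bigl(\mathbf U\h(\y)+\mathbf V\mathbf r(a)+\mathbf b\bigr).
\]
The matrices $\mathbf U,\mathbf V$, the vectors $\mathbf b,\boldsymbol\eta$, and the symbol representations $\mathbf r(a)$ are rational.
The RNN has \textbf{linearly bounded precision} if the entries of $\h(\y)$ are fractions with $O(|\y|+1)$ bits.
\end{definition}

\begin{definition}
An \textbf{Elman LM} $p_\rnn$ is the autoregressive model that obtains $p_\rnn(\cdot\mid\y)$ by normalizing $\F(\h(\y))$, for an \textbf{output function} $\F\colon\R^D\to\R^{\Sbar}$.
We speak of a \textbf{non-linear output} Elman LM when $\F$ is unrestricted, and of a \textbf{deep output} Elman LM when $\F$ is an MLP.\footnote{The definition in \citet{svete2024} mentions differentiability of $\F$, but their results use output functions, such as ReLU MLPs, that are not differentiable everywhere. We follow this usage.}
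\end{definition}

There are two normalizations.
The \textbf{softmax} is $\softmax(\z)=\exp(\z)/\|\exp(\z)\|_1$; any other non-zero inverse temperature can be absorbed into $\F$.
The \textbf{sparsemax} \citep{martins2016} is the Euclidean projection onto the probability simplex, so it fixes every probability vector.

\paragraph{Interpolation by MLPs.}
All our MLPs have a single layer of ReLU units, that is, the form $\mathbf W_2\ReLU(\mathbf W_1\h+\mathbf b_1)+\mathbf b_2$ with real parameters.
They come from one standard formula.
Given scalars or vectors $v_0,\dots,v_n$, put
\begin{equation}\label{eq:interp}
I(s)=v_0+\sum_{k=1}^n(v_k-v_{k-1})\bigl[\ReLU(s-k+1)-\ReLU(s-k)\bigr].
\end{equation}
The $k$th bracket is $0$ for $s\le k-1$, is $1$ for $s\ge k$, and is linear in between.
Hence $I(k)=v_k$ for $0\le k\le n$, the function $I$ is linear between consecutive integers, and it is constant on each side of $[0,n]$.
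So $I$ is bounded, and it is an MLP with the $n+1$ units $\ReLU(s-k)$.

\section{Exact Simulation}\label{sec:exact}

We first have an RNN compute the continuation vectors of a PFSA.
Its hidden units are indexed by state--symbol pairs.
To cover the empty string, we fix any $y_0\in\Sigma$ to act as its last symbol.

\begin{restatable}{theorem}{thmConstruction}\label{thm:construction}
For every PFSA $\A$, there are a ReLU-activated Elman RNN $\rnn_\A$ of size $|Q||\Sigma|$ with linearly bounded precision and a matrix $\E$ such that, for all $\y=y_1\cdots y_T$,
\[
\h(\y)_{(q,a)}=\ind{a=y_T}\,\fw(\y)_q\qquad\text{and}\qquad \E\h(\y)=\x(\y).
\]
\end{restatable}
\begin{proof}[Proof intuition]
This is the network of \citet{svete2024}.
It applies all transition matrices at once, and subtracts $1$ from the blocks of the symbols that were not read, so that the ReLU erases them.
Appendix~\ref{app:construction} contains the proof.
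\end{proof}

\subsection{Sparsemax-normalized Elman LMs}

By Eq.~\eqref{eq:telescope}, exact simulation only requires rescaling $\E\h$ to a probability vector.

\begin{restatable}{corollary}{corSparsemax}\label{cor:sparsemax}
Every regular LM $p_\A$ is weakly equivalent to a sparsemax-normalized non-linear output Elman LM whose RNN is $\rnn_\A$.
\end{restatable}
\begin{proof}[Proof intuition]
Take $\F(\h)=\E\h/\|\E\h\|_1$; see Appendix~\ref{app:exact}.
\end{proof}

\subsection{Softmax-normalized Elman LMs}

The softmax performs this rescaling itself when it is given logarithms.

\begin{restatable}{corollary}{corSoftmax}\label{cor:softmax}
Every regular LM $p_\A$ is weakly equivalent to a softmax-normalized non-linear output Elman LM whose RNN is $\rnn_\A$, if $\F$ may take the value $-\infty$.
\end{restatable}
\begin{proof}[Proof intuition]
Take $\F(\h)=\log(\E\h)$ with $\log0=-\infty$; see Appendix~\ref{app:exact}.
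\end{proof}

\section{Approximate Simulation}\label{sec:approx}

Finite logits give every string positive probability, so in general they can only approximate a regular LM.

\begin{definition}
The \textbf{total variation distance} between LMs $p$ and $p'$ is $\tvd(p,p')=\frac12\sum_{\y\in\Sigma^*}|p(\y)-p'(\y)|$.
\end{definition}

One lemma handles all the analysis.
It requires no uniformity in $\y$, and it allows zero entries in $\x(\y)$.

\begin{restatable}{lemma}{lemLimit}\label{lem:limit}
Let $p$ be an LM with continuation vectors $\x(\y)$.
For each $n\ge1$, let $\z_n\colon\Sigma^*\to\R^{\Sbar}$ be bounded, with a bound that may depend on $n$, and let $p_n$ be the autoregressive model with $p_n(\cdot\mid\y)=\softmax(\z_n(\y))$.
Then every $p_n$ is tight.
If $\exp\z_n(\y)\to\x(\y)$ for each $\y$, then $\tvd(p,p_n)\to0$.
\end{restatable}
\begin{proof}[Proof intuition]
Eq.~\eqref{eq:telescope} gives $p_n(\y)\to p(\y)$ on the support of $p$.
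The distance is the total shortfall $\sum_{\y}\max(0,p(\y)-p_n(\y))$, whose terms are dominated by $p(\y)$.
Appendix~\ref{app:limit} contains the proof.
\end{proof}

\subsection{Approximation with $\log$}

The first application smooths the logarithm in Corollary~\ref{cor:softmax}.

\begin{restatable}{theorem}{thmLog}\label{thm:log}
For every regular LM $p_\A$ and every $\epsilon>0$, there is a ReLU-activated, softmax-normalized non-linear output Elman LM $p_\rnn$ with a smooth, real-valued output function such that $\tvd(p_\A,p_\rnn)<\epsilon$.
\end{restatable}
\begin{proof}[Proof intuition]
Replace $\log x$ by $\frac12\log(x^2+1/n)$; see Appendix~\ref{app:limit}.
\end{proof}

\subsection{Approximation with an Explicit MLP}

We come to the main theorem.
Its first sentence is Theorem~4.2 of \citet{svete2024}, and its second records the resources used.

\begin{restatable}{theorem}{thmMain}\label{thm:main}
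For every regular LM $p_\A$ and every $\epsilon>0$, there is a ReLU-activated, softmax-normalized deep output Elman LM $p_\rnn$ such that $\tvd(p_\A,p_\rnn)<\epsilon$.
The model is tight, its MLP has one layer of ReLU units, and its RNN is $\rnn_\A$, which has size $|Q||\Sigma|$ and linearly bounded precision and does not depend on $\epsilon$.
\end{restatable}
\begin{proof}[Proof intuition]
Let $g_n$ interpolate $\log(x+1/n)$ linearly at $x=0,\frac1n,\dots,1$.
By monotonicity, $x\le\exp g_n(x)\le x+2/n$ on $[0,1]$.
So Lemma~\ref{lem:limit} applies to the MLP $g_n(\E\h)$.
Appendix~\ref{app:main} contains the proof.
\end{proof}

\subsection{Approximation with a Single Neuron}

If we do not insist on the RNN $\rnn_\A$, then the automaton can be dropped from the argument.
This gives a second proof of the first sentence of Theorem~\ref{thm:main}, which uses only Lemma~\ref{lem:limit} and Eq.~\eqref{eq:interp}.

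\begin{restatable}{theorem}{thmSingle}\label{thm:single}
There is a ReLU-activated Elman RNN of size $1$ with linearly bounded precision, depending only on $\Sigma$, with the following property.
For every LM $p$ on $\Sigma^*$ and every $\epsilon>0$, some MLP with one layer of ReLU units turns it into a tight, softmax-normalized Elman LM $p_\rnn$ with $\tvd(p,p_\rnn)<\epsilon$.
\end{restatable}
\begin{proof}[Proof intuition]
The neuron reads the string as an integer, and the MLP tabulates the logits of the first $n+1$ strings; see Appendix~\ref{app:main}.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{What the proof removes.}
The argument of \citet[Apps.~D and E]{svete2024} has two halves.
The first constructs a perturbed automaton, and shows that it is close to the original by a continuity lemma and two tail estimates.
We do not need it, because zero probabilities are harmless in Lemma~\ref{lem:limit}.
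The second combines the theorem of \citet{pinkus1999}, an extra clipping layer, the Lipschitz bound of \citet{gao2017}, an induction over products of softmaxes, and a four-term error decomposition.
In its place we use Eq.~\eqref{eq:interp} and the limit of a finite product.
The explicit MLP also comes with an explicit error bound, Eq.~\eqref{eq:rate}.

\paragraph{The role of regularity.}
Theorem~\ref{thm:single} shows that the existence of an approximating deep output Elman LM does not depend on regularity.
What regularity provides is structure.
In Theorem~\ref{thm:single}, the MLP is a lookup table.
In Theorem~\ref{thm:main}, the recurrence simulates the automaton, and the MLP depends on the automaton only through the matrix $\E$.
This is why we give the main proof for $\rnn_\A$.

\paragraph{RNNs and automata.}
Indexing neurons by state--symbol pairs goes back to \citet{minsky1954}, and \citet{svete2023} adapted it to LMs.
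Storing forward vectors in these neurons, as in Theorem~\ref{thm:construction}, is the construction of \citet{svete2024}.
The output functions of Corollaries~\ref{cor:sparsemax} and~\ref{cor:softmax} are also theirs.
\citet[Theorem~4.2]{bollig2026} presents a closely related translation of probabilistic automata into ReLU RNNs.
Encoding a whole string in one neuron is a device of \citet{siegelmann1995}, which \citet{chen2018} use for ReLU RNN LMs.
The approach of Theorem~\ref{thm:single}, encoding a sequence and then fitting a feedforward network on a set of large probability, is close to that of \citet{hammer2000} for approximating functions in probability.

\paragraph{Convergence of language models.}
The last step of Lemma~\ref{lem:limit} is the argument of \citet{scheffe1947}.
It has been applied to distributions over strings in other contexts by \citet{gastaldi2024} and \citet{cotterell2026}.
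That a positive lower bound on the probability of $\eos$ gives tightness is also well known \citep{welleck2020,du2023}.
Our contribution is to show that these elementary facts suffice for the approximation theorem.

\section{Conclusion}

A ReLU Elman RNN computes the unnormalized next-symbol probabilities of a PFSA exactly.
Any bounded logits whose exponentials converge pointwise to these values define LMs that converge in total variation, and linear interpolation of the logarithm provides such logits.
These three facts prove the main theorem of \citet{svete2024}.

\section*{Limitations}

Like the original results, ours assume exact arithmetic and concern representation, not learning.
The width of the MLP grows as $\epsilon$ decreases, and we have not tried to minimize it.
The target must be an LM, as in the original statement.
This is necessary: if the string probabilities of a PFSA sum to $m<1$, they are at $\ell_1$ distance at least $1-m$ from every LM.

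\section*{Ethics Statement}

This work is mathematical and involves no data or human participants.

\appendix

\section{Construction of the RNN}\label{app:construction}

\thmConstruction*
\begin{proof}
Let $\mathbf r$ be the one-hot encoding, let $\mathbf b=-\one$, and set
\[
\boldsymbol\eta_{(q,a)}=\ind{a=y_0}\,\boldsymbol\lambda_q,\qquad
\mathbf U_{(q',a),(q,c)}=\T^{(a)}_{q,q'},\qquad
\mathbf V_{(q',a),c}=\ind{a=c}
\]
for $q,q'\in Q$ and $a,c\in\Sigma$.
The formula for $\h(\y)$ holds for $\y=\varepsilon$.
If it holds for $\y$, then $(\mathbf U\h(\y))_{(q',a)}=\sum_q\fw(\y)_q\T^{(a)}_{q,q'}=\fw(\y a)_{q'}$.
This number lies in $[0,1]$, so for every $c\in\Sigma$,
\[
\h(\y c)_{(q',a)}=\ReLU\bigl(\fw(\y a)_{q'}+\ind{a=c}-1\bigr)=\ind{a=c}\,\fw(\y c)_{q'}.
\]
This completes the induction.

We can now read off $\fw(\y)_q=\sum_a\h(\y)_{(q,a)}$, and then $\x(\y)_a=\fw(\y)^\top\T^{(a)}\one$ and $\x(\y)_\eos=\fw(\y)^\top\boldsymbol\rho$.
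Both steps are linear, and we let $\E$ be their composition.

Finally, let $M$ be a common denominator of the weights of $\A$.
Each entry of $\h(\y)$ has the form $k/M^{T+1}$ with an integer $0\le k\le M^{T+1}$, so it takes $O(T+1)$ bits.
\end{proof}

\section{Proofs of Exact Simulation}\label{app:exact}

\corSparsemax*
\corSoftmax*
\begin{proof}[Proof of both corollaries]
Where $\E\h$ is non-negative and non-zero, let $\F(\h)=\E\h/\|\E\h\|_1$ for the sparsemax and $\F(\h)=\log(\E\h)$ for the softmax.
Elsewhere let $\F(\h)=\mathbf 0$.
In both cases, $p_\rnn(\cdot\mid\y)=\x(\y)/\|\x(\y)\|_1$ whenever $\pi(\y)>0$.

If $p_\A(\y)>0$, then Eq.~\eqref{eq:telescope} gives $p_\rnn(\y)=p_\A(\y)$.
Otherwise, there is a first $t\le T+1$ with $\x(\y_{<t})_{y_t}=0$.
By minimality, $\pi(\y_{<t})>0$, so the $t$th factor of $p_\rnn(\y)$ vanishes.
\end{proof}

\section{Proof of Approximate Simulation with Real-valued Logits}\label{app:limit}

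\lemLimit*
\begin{proof}
Since $\z_n$ is bounded, there is a $\gamma_n>0$ with $p_n(\eos\mid\y)\ge\gamma_n$ for all $\y$.
The probability of generating $m$ symbols without $\eos$ is therefore at most $(1-\gamma_n)^m$.
This tends to $0$ as $m\to\infty$, so $p_n$ is tight.

Fix $\y$ with $p(\y)>0$.
By the hypothesis and Eq.~\eqref{eq:telescope},
\[
p_n(\y)=\prod_{t=1}^{T+1}\frac{\exp\z_n(\y_{<t})_{y_t}}{\|\exp\z_n(\y_{<t})\|_1}
\;\xrightarrow[n\to\infty]{}\;
\prod_{t=1}^{T+1}\frac{\x(\y_{<t})_{y_t}}{\|\x(\y_{<t})\|_1}=p(\y).
\]

Both $p$ and $p_n$ sum to $1$, so the positive and negative parts of $p-p_n$ have equal sums.
Thus
\begin{equation}\label{eq:shortfall}
\tvd(p,p_n)=\sum_{\y\,:\,p(\y)>0}\max\bigl(0,\,p(\y)-p_n(\y)\bigr).
\end{equation}
Each term tends to $0$ and is at most $p(\y)$.
Hence $\limsup_n\tvd(p,p_n)\le\sum_{\y\notin S}p(\y)$ for every finite $S\subseteq\Sigma^*$, and the right-hand side can be made arbitrarily small.
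\end{proof}

\thmLog*
\begin{proof}
Use $\rnn_\A$ with $\F_n(\h)=\frac12\log\bigl((\E\h)^2+\frac1n\one\bigr)$.
The entries of $\E\h(\y)=\x(\y)$ lie in $[0,1]$.
So $\z_n(\y)=\F_n(\h(\y))$ is bounded for each $n$, and $\exp\z_n(\y)\to\x(\y)$.
Apply Lemma~\ref{lem:limit} and take $n$ large.
\end{proof}

\section{Proof of Approximate Simulation by Deep Output Elman LMs}\label{app:main}

\thmMain*
\begin{proof}
In Eq.~\eqref{eq:interp}, take $v_k=\log\frac{k+1}{n}$ and put $g_n(x)=I(nx)$.
Given $x\in[0,1]$, choose an integer $0\le k<n$ with $k\le nx\le k+1$.
Then $v_k\le g_n(x)\le v_{k+1}$, and so
\begin{equation}\label{eq:sandwich}
x\le\frac{k+1}{n}\le\exp g_n(x)\le\frac{k+2}{n}\le x+\frac2n.
\end{equation}
Take $\rnn_\A$ and $\E$ from Theorem~\ref{thm:construction}, and let $\F_n(\h)=g_n(\E\h)$.
This function is bounded, and it is an MLP with the units $\ReLU(n(\E\h)_a-k)$ for $a\in\Sbar$ and $0\le k\le n$.
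Since $\E\h(\y)=\x(\y)$ has entries in $[0,1]$, Eq.~\eqref{eq:sandwich} gives $\exp\F_n(\h(\y))\to\x(\y)$ for every $\y$.
By Lemma~\ref{lem:limit}, the resulting Elman LMs $p_n$ are tight, and $\tvd(p_\A,p_n)<\epsilon$ for all large $n$.
\end{proof}

\paragraph{An explicit error bound.}
Although the theorem does not require it, the limit can be quantified.
Let $\kappa=2|\Sbar|/n$ and suppose that $p_\A(\y)>0$.
By Eq.~\eqref{eq:sandwich} and $\pi(\y_{<t})\ge p_\A(\y)$,
\[
p_n(y_t\mid\y_{<t})\ge\frac{\x(\y_{<t})_{y_t}}{\pi(\y_{<t})+\kappa}
\ge\frac{\x(\y_{<t})_{y_t}}{\pi(\y_{<t})}\Bigl(1-\frac{\kappa}{p_\A(\y)+\kappa}\Bigr).
\]
Multiplying over $t$ and using Bernoulli's inequality gives $p_n(\y)\ge p_\A(\y)-(T+1)\kappa$.
By Eq.~\eqref{eq:shortfall}, the MLP with $(n+1)|\Sbar|$ units therefore achieves
\begin{equation}\label{eq:rate}
\tvd(p_\A,p_n)\le\sum_{\y\in\Sigma^*}\min\Bigl(p_\A(\y),\ \frac{2|\Sbar|\,(|\y|+1)}{n}\Bigr).
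\end{equation}

\thmSingle*
\begin{proof}
Identify $\Sigma$ with $\{1,\dots,K\}$, and set $h(\varepsilon)=0$ and $h(\y a)=\ReLU(Kh(\y)+a)$.
Every positive integer is uniquely of the form $Km+a$ with $m\ge0$ and $1\le a\le K$.
By induction, $h$ is therefore a bijection from $\Sigma^*$ to $\{0,1,2,\dots\}$.
Also $h(\y)<(K+1)^{|\y|}$, so the precision is linearly bounded.

Let $\x(\y)$ be the continuation vectors of $p$.
Let $\F_n$ be the MLP of Eq.~\eqref{eq:interp} with $v_k=\log\bigl(\x(h^{-1}(k))+\frac1n\one\bigr)$ for $0\le k\le n$.
It is bounded, and $\exp\F_n(h(\y))=\x(\y)+\frac1n\one$ as soon as $n\ge h(\y)$.
Apply Lemma~\ref{lem:limit} and take $n$ large.
\end{proof}

\end{document}
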